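# PILOT: Near-Optimal Variance Reduction for Performative Prediction Under Wasserstein Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative prediction (PP), a deployed model changes the data on which it is trained. We determine, up to logarithmic factors, how many individual responses must be observed to find a stable model in a population of $n$ units. For strongly convex losses and feedback strength $\rho<1$, retraining uses $\widetilde{\mathcal O}(n/(1-\rho))$ observations. Known variance-reduction guarantees do not improve this, because the standard Wasserstein-1 sensitivity condition controls only the first moment of the responses. We prove that if each response is merely continuous in the model, the dimension-free complexity is $\widetilde\Theta(n+1/(1-\rho))$. The upper bound is attained by **p**erformative **i**mportance sampling with **lo**ng s**t**eps (PILOT), which converges linearly, assumes no variance bound and has no error neighborhood. Two further lower bounds delimit this saving. Without continuity, retraining is optimal up to logarithms. For $\rho>1$, the excess $\rho-1$ costs a full factor of $n$, even when the problem is promised to be strongly monotone. For non-convex losses, we show that $\widetilde{\mathcal O}(n)$ observations and an exact risk-minimization oracle reach an $\widetilde{\mathcal O}(\epsilon^2)$ neighborhood of stationarity.

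## 1 Introduction

People react to the models that score them, so the data a learner collects depend on the model it has deployed. Perdomo et al. (2020) formalized this by a distribution map $\mathcal D(\theta)$ and a decoupled risk
$$\mathcal J(\theta;\theta')=\mathbb E_{z\sim\mathcal D(\theta')}\,\ell(z;\theta).$$
A model $\theta$ is **performatively stable** (PS) if it minimizes $\mathcal J(\cdot\,;\theta)$. We write $F(\theta)=\nabla\mathcal J(\theta;\theta)$, where the gradient acts on the first argument.

**Definition 1.1** (Li and Wai, 2024). A model $\theta$ is a $\delta$-*stationary performatively stable* ($\delta$-SPS) solution if $\|F(\theta)\|^2\le\delta$.

For convex losses, the zeros of $F$ are exactly the PS solutions.

We use the finite-population model of Xie et al. (2026). Unit $i\in[n]$ responds to a model $\theta$ with a data point $z_i(\theta)$. An **observation** exposes one unit to one model and records its response. A **census** observes all $n$ units under the same model.

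There are two classical approaches. Retraining converges linearly, but every round is a census. Stochastic gradient methods use one observation per round, but they converge sublinearly and need a variance bound (Mendler-Dünner et al., 2020). Without performativity, variance reduction removes this tradeoff: SVRG turns the product of $n$ and the condition number into a sum (Johnson and Zhang, 2013).

Xie et al. (2026) brought SVRG to PP with their SPRINT-SVRG algorithm. Their bound is free of the variance. However, it leaves an error neighborhood, and its cost $\mathcal O(n^{1+a/2}/\delta)$, $a\in(0,1)$, still multiplies the accuracy term by at least $n$. The basic question therefore remained open.

> **(Q)**: Under the standard sensitivity assumption of PP, can variance reduction find a stable model with fewer observations than retraining? How few are enough?

The obstacle is that Wasserstein-1 sensitivity bounds only the *average* movement of the population. One unit may carry the entire response, and which unit does so may change with $\theta$. The SVRG correction then has a second moment $n$ times larger than usual.

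Our starting point is that sensitivity contains more information than a Lipschitz bound. Retraining is slow only where the response almost cancels the curvature of the loss. This forces near-equality in the triangle inequality, so almost all responses push the gradient in one direction, and the learner knows that direction. PILOT searches along it with a few censuses and handles all the other directions by sampling.

Our contributions are as follows.

- **A near-optimal algorithm.** For continuous responses and $\rho<1$, PILOT finds a $\delta$-SPS solution with $\widetilde{\mathcal O}(n+1/(1-\rho))$ observations, for every $\delta>0$ (Theorem 5.5 and Corollary 5.6). It takes only polylogarithmically many censuses. No randomized algorithm does better in high dimension, up to logarithms (Theorem 6.1).

- **The limits of variance reduction.** Without continuity, $\Omega(n/(1-\rho))$ observations are necessary. With continuity, arbitrary $\rho$, a $\mu$-strongly convex loss and a $\gamma$-strongly monotone $F$, the complexity is
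$$\widetilde\Theta\Big(n+\frac\mu\gamma\big(1+n(\rho-1)_+\big)\Big)$$
(Corollary 5.7 and Theorem 6.1). The factor $n$ thus returns exactly at $\rho=1$.

- **Non-convex losses.** Under the assumptions of Xie et al., logarithmically many censuses reach an $\widetilde{\mathcal O}(\epsilon^2)$ neighborhood, provided risks on stored data can be minimized exactly (Proposition 5.8).

These are complexity results. The logarithmic factors in PILOT are large, and we do not propose it as a practical method in its present form.

Section 2 discusses earlier work and Section 3 fixes the assumptions. Section 4 describes PILOT, Section 5 analyzes it, and Section 6 gives the lower bounds. Section 7 concludes. All proofs are in the appendices.

## 2 Related work

**1) Finding PS and SPS solutions.** Perdomo et al. (2020) proved that retraining contracts at rate $\rho$. Khorsandi et al. (2024) studied the tightness of such rates and the reuse of earlier data. Mendler-Dünner et al. (2020) and Li and Wai (2024) analyzed stochastic methods under variance bounds, for strongly convex and non-convex losses respectively.

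Anagnostides et al. (2026) showed that stability is PPAD-hard slightly above $\rho=1$, so that range needs a further promise such as monotonicity. Farina and Perdomo (2026) find stable mixtures with $\widetilde{\mathcal O}(d)$ deployments in dimension $d$, and single stable models when $\rho\le1$. With one census per deployment, this costs $\widetilde{\mathcal O}(nd)$ observations. The closest work to ours is Xie et al. (2026), from which we take the model and the question.

**2) Variance reduction for operators.** Finding a zero of $F$ is a finite-sum monotone equation. Palaniappan and Bach (2016) and Alacaoglu and Malitsky (2022) obtain a $\sqrt n$ speedup under mean-square Lipschitz conditions. In PP the mean-square constant can exceed the sensitivity by a factor $\sqrt n$, which cancels the speedup. For cocoercive components, an additive rate is known (Davis, 2023). This covers the special case of a quadratic loss in which *every* response is $\epsilon$-Lipschitz. Arjevani et al. (2020) showed, in ordinary optimization, that access to the identities of the components matters.

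**3) Techniques.** Our inner solver uses the recursive regularization of Allen-Zhu (2018), which Chen and Luo (2024) extended to saddle problems. The outer iteration is related to proximal methods with large steps (Rockafellar, 1976; Monteiro and Svaiter, 2012). Proposition 5.8 uses the norm penalty from Ekeland's (1974) variational principle. Our lower bounds combine a shift chain, as in Park and Ryu (2022), with random rotations and hidden progress (Woodworth and Srebro, 2016; Arjevani et al., 2023). To our knowledge, the estimator and the geometric argument that controls its error are new.

## 3 Preliminaries

Models range over $\mathbb R^d$, and responses $z_i(\theta)$ lie in a subset $\mathcal Z$ of a normed space. The induced distribution is $\mathcal D(\theta)=\frac1n\sum_i\delta_{z_i(\theta)}$. The learner knows the loss and the constants below. It learns about the maps $z_i$ only through observations, which it may store.

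**Assumption 3.1** (Loss). For every $z$, the function $\ell(z;\cdot)$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$. Moreover, $\|\nabla\ell(z;\theta)-\nabla\ell(z';\theta)\|\le L_0\|z-z'\|$.

**Assumption 3.2** ($\epsilon$-sensitivity). $W_1(\mathcal D(\theta),\mathcal D(\theta'))\le\epsilon\|\theta-\theta'\|$, where $W_1$ is the Wasserstein-1 distance.

**Assumption 3.3** (Continuity). Each $z_i$ is continuous.

The first two assumptions are standard. The third is qualitative, and no modulus of continuity enters our bounds. Put
$$\rho=L_0\epsilon/\mu,\qquad \alpha=\mu-L_0\epsilon=(1-\rho)\mu .$$
Integrating over an optimal coupling gives
$$\|\nabla\mathcal J(\theta;a)-\nabla\mathcal J(\theta;b)\|\le L_0\epsilon\|a-b\|. \tag{1}$$
Hence $F$ is $(L+L_0\epsilon)$-Lipschitz and satisfies $\langle F(a)-F(b),a-b\rangle\ge\alpha\|a-b\|^2$. When $\rho<1$, it is therefore $2L$-Lipschitz and $\alpha$-strongly monotone, with a unique zero $\theta^{\rm PS}$.

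**Proposition 3.4** (Perdomo et al., 2020). *Under Assumptions 3.1 and 3.2 with $\rho<1$, the retraining iterates $\theta_{k+1}=\arg\min_\theta\mathcal J(\theta;\theta_k)$ satisfy $\|\theta_k-\theta^{\rm PS}\|\le\rho^k\|\theta_0-\theta^{\rm PS}\|$.*

Throughout, $\widetilde{\mathcal O}$ hides powers of the logarithms of condition numbers and of the relative accuracy. It hides no dependence on $n$ or $d$.

| Literature | Setting | Observations | Error neighborhood |
|---|---|---|---|
| Perdomo et al. (2020) | Strongly convex, $\rho<1$ | $\widetilde{\mathcal O}(n/(1-\rho))$ | None |
| Farina and Perdomo (2026) | Strongly convex, $\rho\le1$ | $\widetilde{\mathcal O}(nd)$ | None |
| **This work: PILOT** | Strongly convex, $\rho<1$, continuous responses | $\widetilde\Theta(n+1/(1-\rho))$ | None |
| Xie et al. (2026) | Non-convex, gradient steps | $\mathcal O(n^{1+a/2}/\delta)$ | $\mathcal O(\epsilon^2+\epsilon^4)$ |
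| **This work** | Non-convex, exact minimization | $\widetilde{\mathcal O}(n)$ | $\widetilde{\mathcal O}(\epsilon^2)$ |

*Table 1: Guarantees that do not depend on a variance bound. In the second row, logarithms of $d$ are also suppressed.*

## 4 The proposed PILOT algorithm

Assume $\rho<1$ and set
$$M=\max\{M_0,\lceil\log_2(L/\alpha)\rceil\},\qquad \varphi=M^{-10},\qquad \zeta=2\varphi/M^3 .$$
Here $M_0$ is a sufficiently large absolute constant. Numerical inequalities in the proofs are asserted for $M\ge M_0$.

**The estimator.** For models $w\ne a$, define
$$u(w,a)=\frac{w-a}{\|w-a\|},\qquad c_i(w,a)=\frac{L_0}{n}\|z_i(w)-z_i(a)\|,$$
$$q_i(w,a)=\frac1n\big[\nabla\ell(z_i(w);w)-\nabla\ell(z_i(a);w)\big].$$
Thus $c_i$ measures the movement of unit $i$, and $q_i$ is the effect of that movement on the gradient. We have $\|q_i\|\le c_i$.

Suppose censuses have been taken at $x$ and $y$. To estimate $F(w)-F(x)$, draw independently a uniform index $j\in[n]$, a coin $\chi\sim\mathrm{Bernoulli}(\mu/L)$, and an index $i$ with probability $p_i\propto c_i(y,x)$. Observe $z_i(w)$ only if $\chi=1$. With $u=u(w,x)$, put
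$$g(w)=(I-uu^\top)\Big[\nabla\ell(z_j(x);w)-\nabla\ell(z_j(x);x)+\frac{\chi L}{\mu p_i}\,q_i(w,x)\,\mathbf 1\{c_i(w,x)\le4c_i(y,x)\}\Big]. \tag{2}$$
If all $c_i(y,x)$ vanish, omit the last term. The estimator removes the component along $u$, and it discards any unit that moves much more than it did between the two censuses.

**Coordinates.** At the current model $x$, let $r=\|F(x)\|$ and $e=-F(x)/r$. Let $P$ be the orthogonal projection onto $e^\perp$. For $t>0$ and $v\in e^\perp$, define
$$w(t,v)=x+t(e+v),\qquad \psi_t(v)=PF(w(t,v))+rv .$$
The points with a given $t$ form a *slice*. A zero of $\psi_t$ is the sideways correction that PILOT applies to a step of length $t$ in direction $e$.

---

**Algorithm 1: PILOT**

*Input:* an initial model $\theta_0$ and a number of iterations $T$.

1. Set $x=\theta_0$ and take a census there. If $F(x)=0$, return $x$.
2. Repeat $T$ times: run LongStep$(x,R)$ for every $R\in\{2^{-j}r/\alpha:\ j=0,\dots,2M\}$. Replace $x$ by the accepted candidate with the largest $R$. If none is accepted, keep $x$.
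3. Return $x$.

**LongStep$(x,R)$**

1. Put $t_k=(2-k/M)R$ and $v^0=0$. Take a census at $w(t_0,v^0)$.
2. For $k=1,\dots,M$, compute $v^k=\mathrm{Slice}(t_k,t_{k-1},v^{k-1})$ and take a census at $w(t_k,v^k)$.
3. With $v=v^M$, accept the candidate $w(R,v)$ if
$$\|\psi_R(v)\|\le\zeta r\quad\text{and}\quad\langle F(w(R,v))-F(x),\,e+v\rangle\le4\varphi^2r. \tag{3}$$

**Slice$(t,t',v')$**

1. Use the estimator (2) with $y=w(t',v')$. Put
$$s=\|\psi_{t'}(v')\|+\varphi r,\qquad\sigma=s/M^5,\qquad N=\Big\lceil\frac{LR+s}{\varphi^2s}\Big\rceil,\qquad v_0=0.$$
2. For $j=0,\dots,2M-1$, let $b_j=2^{-j-1}\varphi$ and $B_j=\{v\in e^\perp:\|v-v_j\|\le b_j\}$. Starting from $v_j$, make $N$ updates with fresh samples:
$$v\leftarrow\mathrm{Proj}_{B_j}\Big[v-\frac{\varphi b_j}{LR+s}\Big(Pg(w(t,v))+rv+\sum_{k\le j}\frac\sigma{b_k}(v-v_k)\Big)\Big].$$
Let $v_{j+1}$ be the average of the $N$ points $v$ at which the update was evaluated.
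3. Return $v_{2M}$.

---

LongStep first overshoots and then works backward. Each slice therefore lies between two censuses, one at $x$ and one on the preceding slice.

## 5 Convergence analysis of PILOT

**Assumptions.** Up to Corollary 5.6, Assumptions 3.1–3.3 hold and $\rho<1$.

**Overview of the proof.** The central quantity is the slope of $F$ between two models,
$$S(w,a)=\langle F(w)-F(a),\,u(w,a)\rangle\ge0 .$$
The proof has three steps. (i) Between two censuses, slopes bound both the bias and the second moment of (2). (ii) The progress of the inner iteration also grows with these slopes, so it absorbs both errors, and LongStep succeeds whenever the residual $\|F\|$ stays nearly constant ahead. (iii) A short sequence of maximal long steps must reduce the residual.

**Step 1: Control the estimator.** Continuity turns sensitivity of the distribution into a bound on individual movements. The slope then bounds their total misalignment with the direction $-u$.

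**Lemma 5.1.** *Let $w\neq a$, and suppress the arguments $(w,a)$. Define the misalignment $m_i=c_i+\langle q_i,u\rangle\ge0$. Then*
$$\sum_ic_i\le\rho\mu\|w-a\|,\qquad\sum_im_i\le S,\qquad\|(I-uu^\top)q_i\|^2\le2c_im_i .$$

A unit that moves only near $w$ cannot be aligned as seen from both $x$ and $y$ when these lie on opposite sides of $w$. This bounds the part that (2) discards.

**Lemma 5.2.** *Suppose $\|u(w,x)+u(w,y)\|\le1$, and let $\bar S=S(w,x)+S(w,y)$. Then*
$$\|\mathbb Eg(w)-(F(w)-F(x))\|\le3\bar S,\qquad\mathbb E\|g(w)\|^2\le18L\|y-x\|\,\bar S .$$

**Step 2: Take a long step.** For $h>0$, let $x[h]$ be the unique solution of the variational inequality for $F$ on the closed ball of radius $h$ about $x$. Then $F(x[h])$ is a nonpositive multiple of $x[h]-x$, and it vanishes unless $x[h]$ lies on the boundary. Put $\nu=10^{-4}\varphi^2$. Call $R$ **clear** at $x$ if
$$\|F(x[8R])\|>(1-\nu)r .$$
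This notion is used only in the analysis.

**Lemma 5.3.** *Let $R$ be clear at $x$ and let $0<t\le2R$.*

*(a) The unique zero of $\psi_t$ has norm at most $\varphi/4$.*

*(b) If $\|v\|\le\varphi$, then $\langle F(w(t,v))-F(x),e+v\rangle\le3\varphi(\|\psi_t(v)\|+\varphi r)$.*

*(c) Let $t<t'\le2R$ and $\|v\|,\|v'\|\le\varphi$. Put $w=w(t,v)$, $y=w(t',v')$ and $s=\|\psi_{t'}(v')\|+\varphi r$. Then*
$$(1-t/t')\big(S(w,x)+S(w,y)\big)\le\langle\psi_t(v),v-v'\rangle+7\varphi s .$$

The inner product in (c) is of the kind that a regret bound controls. This lets us cancel the errors of Lemma 5.2, although they need not be small at any individual iterate.

**Lemma 5.4.** *If $R\le r/\alpha$ is clear at $x$, then LongStep$(x,R)$ accepts with probability at least $1-\mathcal O(M^{-2})$.*

**Step 3: Establish convergence.**

**Theorem 5.5** (Linear convergence). *After $T=100MW$ iterations, where $W$ is a positive integer, the output $x$ of PILOT satisfies*
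$$\mathbb E\|F(x)\|^2\le\Big(1-\frac1{4M^{22}}\Big)^W\|F(\theta_0)\|^2 .$$

Since $\|x-\theta^{\rm PS}\|\le\|F(x)\|/\alpha$, the iterates converge to the stable model itself. The number of iterations depends on $1/(1-\rho)$ only through its logarithm.

**Observation and IFO complexity.** The incremental first-order oracle (IFO) complexity counts evaluations of $\nabla\ell$.

**Corollary 5.6.** *For $0<\delta\le\|F(\theta_0)\|^2/2$, let $\Lambda=\log(\|F(\theta_0)\|^2/\delta)$. PILOT achieves $\mathbb E\|F(x)\|^2\le\delta$ with $\mathcal O(M^{25}\Lambda)$ censuses,*
$$\mathcal O\Big(M^{56}\Big(n+\frac1{1-\rho}\Big)\Lambda\Big)\ \text{observations in expectation, and}\quad\mathcal O\Big(M^{56}\Big(n+\frac L{\mu-L_0\epsilon}\Big)\Lambda\Big)\ \text{IFO calls}.$$

Up to logarithms, the IFO bound is the classical SVRG bound with $\mu$ replaced by $\mu-L_0\epsilon$.

**Extension to stronger feedback.**

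**Corollary 5.7.** *Let Assumptions 3.1–3.3 hold. One can achieve $\mathbb E\|F(x)\|^2\le\delta$ with the following expected numbers of observations.*

*(a) If $\rho\le1$ and a PS solution lies within a known distance $D$ of $\theta_0$, then $\widetilde{\mathcal O}(n+\mu D/\sqrt\delta)$ suffice.*

*(b) If $\rho$ is arbitrary and $F$ is $\gamma$-strongly monotone for a known $\gamma\in(0,\mu]$, then $\widetilde{\mathcal O}\big(n+\frac\mu\gamma(1+n(\rho-1)_+)\big)$ suffice.*

**Extension to non-convex losses.** In the setting of Xie et al. (2026), a different and much simpler method also needs few censuses. It does not need continuity of the responses.

**Proposition 5.8.** *Let Assumption 3.2 hold. Let $\ell\ge\ell^\star$ be differentiable in $\theta$ and $L_1$-Lipschitz in $z$, and let $\nabla\ell$ be $L_0$-Lipschitz in $z$. Fix a positive $\beta\ge L_1\epsilon$, put $\Delta_0=\mathcal J(\theta_0;\theta_0)-\ell^\star$, and iterate*
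$$\theta_{k+1}\in\arg\min_\theta\ \mathcal J(\theta;\theta_k)+4\beta(k+1)\|\theta-\theta_k\| .$$
*After $K=\lceil\log_2(2+L_0\epsilon\Delta_0/\beta^2)\rceil$ censuses, $\|F(\theta_K)\|^2\le25\beta^2K^2$.*

The choice $\beta=L_1\epsilon$ gives an $\widetilde{\mathcal O}(\epsilon^2)$ neighborhood. Each round solves a non-convex problem globally, so this bounds observations and says nothing about computation.

## 6 Lower bounds

The lower bounds use the loss $\ell(z;\theta)=\frac12\|\theta-z\|^2$, for which $\mu=L=L_0=1$ and $\rho=\epsilon$.

**Theorem 6.1.** *Let $\gamma\in(0,1]$ and $\rho\ge1-\gamma$, and let $d$ be sufficiently large in terms of $n,\gamma,\rho$. Consider $\rho$-sensitive populations for which $F$ is $\gamma$-strongly monotone. Suppose a randomized algorithm makes at most $Q$ observations and, with probability at least $1/2$, returns $\theta$ with*
$$\|F(\theta)\|^2\le\frac{\|F(0)\|^2}{65(1+\rho/\gamma)} .$$

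*(a) If it does so on every such population with continuous responses, then*
$$Q=\Omega\Big(n+\frac1\gamma+\frac{nX}{\log(2+X)}\Big),\qquad X=\frac{(\rho-1)_+}\gamma .$$

*(b) If it does so on every such population, continuous or not, then $Q=\Omega(n/\gamma)$.*

For $\rho<1$ and $\gamma=1-\rho$, the monotonicity promise holds automatically. Part (a) then matches Corollary 5.6, and part (b) matches Proposition 3.4. For general $\rho$, part (a) matches Corollary 5.7(b).

Taking $\rho=2$ shows that continuity, strong monotonicity and a first-moment Lipschitz bound do not suffice for variance reduction. The alignment in Lemma 5.1, which relies on $\rho\le1$, is essential.

## 7 Conclusion and future work

Variance reduction achieves its classical additive complexity in PP under Wasserstein sensitivity, provided the responses are continuous and the feedback does not exceed the curvature of the loss. Neither condition can be dropped. It remains open to reduce the logarithmic factors to a practical size, to allow units whose responses depend on their history, and to determine the number of observations needed for non-convex losses when computation is limited.

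## A Proof of Lemma 5.1

We first show that
$$\frac1n\sum_i\|z_i(w)-z_i(a)\|\le\epsilon\|w-a\|. \tag{4}$$
Fix $a$. The support of $\mathcal D(a)$ is finite. By continuity, for all $w$ close enough to $a$, the point $z_i(a)$ is a nearest point of this support to $z_i(w)$, for every $i$. Any coupling of $\mathcal D(w)$ and $\mathcal D(a)$ then costs at least the left side of (4). So (4) holds for $w$ near $a$.

For general $w$, consider the set of $t\in[0,1]$ for which (4) holds between $a$ and $a+t(w-a)$. This set is closed and contains $0$. If its maximum were below $1$, the local statement at that point and the triangle inequality would give a larger element. This proves (4), which is the first claim.

Next let $A=\nabla\mathcal J(w;a)-\nabla\mathcal J(a;a)-\mu(w-a)$. Strong convexity gives $\langle A,u\rangle\ge0$, and
$$F(w)-F(a)=A+\mu(w-a)+\sum_iq_i .$$
Taking the inner product with $u$ yields
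$$S=\langle A,u\rangle+\Big(\mu\|w-a\|-\sum_ic_i\Big)+\sum_im_i . \tag{5}$$
All three terms are nonnegative, which proves the second claim. Finally,
$$\|(I-uu^\top)q_i\|^2\le c_i^2-\langle q_i,u\rangle^2=m_i(c_i-\langle q_i,u\rangle)\le2c_im_i .\qquad\square$$

## B Proof of Lemma 5.2

Superscripts $x$ and $y$ denote the arguments $(w,x)$ and $(w,y)$. Put $h_i=c_i(y,x)$ and $\Pi=I-u^x(u^x)^\top$. Call unit $i$ *kept* if $c_i^x\le4h_i$, and *discarded* otherwise.

**Bias.** We have $\|q_i^y-q_i^x\|\le h_i$ and $c_i^y\ge c_i^x-h_i$. Hence
$$m_i^x+m_i^y\ge2c_i^x-2h_i+\langle q_i^x,u^x+u^y\rangle\ge c_i^x-2h_i .$$
For a discarded unit the right side is at least $c_i^x/2$. Lemma 5.1 therefore gives $\sum_{\rm discarded}c_i^x\le2\bar S$.

A kept unit with $h_i=0$ has $q_i^x=0$. It follows that
$$\mathbb Eg(w)=F(w)-F(x)-S(w,x)u^x-\Pi\sum_{\rm discarded}q_i^x .$$
The bias is thus at most $3\bar S$.

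**Second moment.** By Lemma 5.1, the projected last term of (2) has second moment
$$\frac L\mu\sum_{{\rm kept},\,h_i>0}\frac{\|\Pi q_i^x\|^2}{p_i}\le\frac{8L}\mu\Big(\sum_kh_k\Big)\sum_im_i^x\le8L\|y-x\|\,S(w,x).$$

The remaining part of (2) equals $\Pi A_j$, where
$$A_j=\nabla\ell(z_j(x);w)-\nabla\ell(z_j(x);x)-\mu(w-x).$$
This is a gradient increment of a convex $L$-smooth function, so $\|A_j\|^2\le L\langle A_j,w-x\rangle$. Averaging over $j$ and using (5) gives $\mathbb E\|A_j\|^2\le L\|w-x\|S(w,x)$.

The hypothesis implies $\langle u^x,u^y\rangle<0$, so $\|w-x\|\le\|y-x\|$. The inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ completes the proof. $\square$

## C Proof of Lemma 5.3

Write $H(w)=F(w)-F(x)$, so that $PH(w(t,v))=\psi_t(v)-rv$. The map $\psi_t$ is Lipschitz and $r$-strongly monotone on $e^\perp$, so it has a unique zero.

**A three-point inequality.** Let $w=w(t,v)$ and $y=w(t',v')$ be any points with $\lambda=t/t'\in(0,1)$. Then
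$$t(v-v')=(1-\lambda)(w-x)+\lambda(w-y),\qquad w-y=t(v-v')-(t'-t)(e+v').$$
Take the inner product of the first identity with $H(w)$. In its last term, write $H(w)=(F(w)-F(y))+H(y)$ and apply the second identity to the part involving $H(y)$. Since $\|w-x\|\ge t$ and $\lambda\|w-y\|\ge\lambda(t'-t)=t(1-\lambda)$, dividing by $t$ gives
$$(1-\lambda)\big(S(w,x)+S(w,y)\big)\le\langle H(w)-\lambda H(y),v-v'\rangle+(1-\lambda)\langle H(y),e+v'\rangle. \tag{6}$$

**A point far ahead.** Since $R$ is clear, $w^\circ=x[8R]$ equals $x+8Ru^\circ$ for a unit vector $u^\circ$, and $F(w^\circ)=-fu^\circ$ with $f>(1-\nu)r$. Monotonicity between $w^\circ$ and $x$ gives
$$k:=\langle e,u^\circ\rangle\ge f/r>1-\nu .$$
Thus $w^\circ=w(t^\circ,v^\circ)$ with $t^\circ=8Rk\ge2t$ and $e+v^\circ=u^\circ/k$. Moreover,
$$\|v^\circ\|=\sqrt{k^{-2}-1}\le2\sqrt\nu,\qquad\|PH(w^\circ)\|\le2\sqrt\nu\,r,\qquad\langle H(w^\circ),e+v^\circ\rangle=r-f/k\le\nu r .$$

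**(a)** Apply (6) with $y=w^\circ$, so that $\lambda\le1/2$, and with $v$ the zero of $\psi_t$. Then $PH(w)=-rv$. The left side of (6) is nonnegative, so $\|v\|^2\le3\sqrt\nu\|v\|+3\nu$. Hence $\|v\|\le4\sqrt\nu\le\varphi/4$.

**(b)** With the same $y$ and any $\|v\|\le\varphi$, inequality (6) gives
$$S(w,x)\le2\big(\|\psi_t(v)\|+\varphi r+\sqrt\nu\,r\big)(\varphi+2\sqrt\nu)+\nu r .$$
Multiply by $\|e+v\|\le\sqrt{1+\varphi^2}$ and use $\sqrt\nu=\varphi/100$.

**(c)** Apply (6) with the given $y$. The terms on its right side satisfy
$$\langle H(w),v-v'\rangle\le\langle\psi_t(v),v-v'\rangle+2\varphi s,\qquad|\langle H(y),v-v'\rangle|\le2\varphi s,\qquad\langle H(y),e+v'\rangle\le3\varphi s,$$
where the last bound is (b) on the slice $t'$. $\square$

## D Proof of Lemma 5.4

We first prove that each call to Slice returns, with conditional probability $1-\mathcal O(M^{-3})$, a point with
$$\|\psi_t(v_{2M})\|\le s/M^3. \tag{7}$$

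**Bounds that always hold.** Since $v_{j+1}\in B_j$, every $v\in B_j$ satisfies $\|v-v_k\|\le2b_k$ for all $k\le j$. In particular, all iterates and all outputs have norm at most $\varphi$, and so does $v'$. Also $1-t/t'\ge1/(2M)$.

For $w=w(t,v)$ with $\|v\|\le\varphi$, we have $\|u(w,x)-e\|\le\varphi$. The formula for $w-y$ in Appendix C gives $\|u(w,y)+e\|\le5M\varphi$. So Lemma 5.2 applies, with $\|y-x\|\le3R$. Write $\bar S(v)=S(w,x)+S(w,y)$.

Define $G_{-1}=\psi_t$ and
$$G_j(v)=\psi_t(v)+\sum_{k\le j}\frac\sigma{b_k}(v-v_k),$$
and let $v_j^*$ be the unique zero of $G_j$ in $e^\perp$. On $B_j$,
$$\|G_j(v)-\psi_t(v)\|\le4M\sigma=4s/M^4\le s. \tag{8}$$
Let $\widehat G$ be the direction used in the update at $v\in B_j$. By Lemma 5.2 and (8),
$$\|\mathbb E\widehat G-G_j(v)\|\le3\bar S(v),\qquad\mathbb E\|\widehat G\|^2\le108LR\,\bar S(v)+8s^2. \tag{9}$$
By Lemma 5.3(c) and (8),
$$\langle G_j(v),v-v'\rangle\ge\frac{\bar S(v)}{2M}-9\varphi s. \tag{10}$$

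**One level.** We maintain the invariant $\|v_j-v_{j-1}^*\|\le b_j/2$. It holds for $j=0$ by Lemma 5.3(a). Assume it at level $j$, condition on the past, and write $b=b_j$.

Monotonicity of $G_{j-1}$ gives $\langle v_j^*-v_j,\,v_j^*-v_{j-1}^*\rangle\le0$. Hence $\|v_j^*-v_j\|\le\|v_{j-1}^*-v_j\|\le b/2$.

We compare the iterates with a point shifted slightly from $v_j^*$ toward $v'$:
$$p=(1-\xi)v_j^*+\xi v',\qquad\xi=14Mb\le\tfrac12 .$$
Since $\|p-v_j^*\|\le28M\varphi b\le b/2$, we have $p\in B_j$. The map $G_j$ is $(\sigma/b)$-strongly monotone, so (10) gives, for all $v\in B_j$,
$$\langle G_j(v),v-p\rangle\ge\frac\sigma{2b}\|v-v_j^*\|^2+7b\,\bar S(v)-126M\varphi bs. \tag{11}$$

Let $\overline{\mathbb E}$ denote expectation averaged over the $N$ iterates, and let $\eta=\varphi b/(LR+s)$ be the step size. Telescoping the squared distance to $p$ gives the usual bound for projected gradient steps,
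$$\overline{\mathbb E}\langle\widehat G,v-p\rangle\le\frac{b^2}{2\eta N}+\frac\eta2\,\overline{\mathbb E}\|\widehat G\|^2 .$$
Now use (9), the bound $\|v-p\|\le2b$ and the value of $N$:
$$\overline{\mathbb E}\langle G_j(v),v-p\rangle\le(6+54\varphi)\,b\,\overline{\mathbb E}\bar S(v)+5\varphi bs .$$
Since $6+54\varphi\le7$, the slope term is absorbed by the one in (11). By Jensen's inequality,
$$\mathbb E\|v_{j+1}-v_j^*\|^2\le262M\varphi\,\frac s\sigma\,b^2=262M^{-4}b^2 .$$
By Markov's inequality, the invariant holds at level $j+1$ except with probability $\mathcal O(M^{-4})$.

**The last level.** With probability $1-\mathcal O(M^{-3})$, the invariant holds at level $2M$. The Lipschitz constant of $\psi_t$ is at most $4LR+r\le5\cdot2^Mr$. Applying (8) at $v_{2M-1}^*$ gives
$$\|\psi_t(v_{2M})\|\le4s/M^4+5\cdot2^Mr\cdot2^{-2M-2}\varphi\le s/M^3,$$
because $s\ge\varphi r$. This proves (7).

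**All slices.** With probability $1-\mathcal O(M^{-2})$, all $M$ calls satisfy (7). The numbers $a_k=\|\psi_{t_k}(v^k)\|$ then obey
$$a_0\le4LR\le4\cdot2^Mr,\qquad a_k\le(a_{k-1}+\varphi r)/M^3 .$$
Thus $a_M\le2\varphi r/M^3=\zeta r$, which is the first test in (3). The second test follows from Lemma 5.3(b). $\square$

## E Proofs of Theorem 5.5 and Corollary 5.6

**One accepted step.** Let $x_+=w(R,v)$ satisfy (3), whether or not $R$ is clear. Let $r_+$ and $e_+$ be its residual and direction. Write $\psi=\psi_R(v)$ and $a=\langle H(x_+),e\rangle/r$. Then
$$-F(x_+)/r=(1-a)e+v-\psi/r,\qquad a=\frac{\langle H(x_+),e+v\rangle}r+\|v\|^2-\frac{\langle\psi,v\rangle}r .$$
Monotonicity and (3) give $a\ge\|v\|^2-\zeta\|v\|$ and $|a|\le6\varphi^2\le\zeta$. In particular $r_+>0$, and
$$\frac{r_+^2}{r^2}\le\big(1-\|v\|^2+\zeta\|v\|\big)^2+(\|v\|+\zeta)^2\le\exp\Big(-\frac{\|v\|^2}2+10\zeta^2\Big). \tag{12}$$
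Normalizing a vector at most doubles its distance to a unit vector, so
$$\|e_+-e\|\le2\|v\|+4\zeta. \tag{13}$$

**Good iterations.** The largest radius tried, $r/\alpha$, is not clear, because $\|x-\theta^{\rm PS}\|\le r/\alpha$. The smallest is at most $2^{-M}r/L$, and it is clear because $F$ is $2L$-Lipschitz. Let $\bar R$ be the largest clear radius that is tried. Then $2\bar R$ is not clear.

Call an iteration *good* if LongStep$(x,\bar R)$ accepts. In a good iteration the chosen radius $R$ is at least $\bar R$. The point $\hat w=x[16\bar R]$ therefore satisfies
$$\|\hat w-x\|\le16R,\qquad\|F(\hat w)\|\le(1-\nu)r, \tag{14}$$
and $F(\hat w)$ is a nonpositive multiple of $\hat w-x$.

**A block of good iterations reduces the residual.** Consider $K=100M$ consecutive iterations, and put $\vartheta=\varphi^2/M^2=M^{-22}$. Since $10K\zeta^2\le\vartheta/4$, inequality (12) shows that $r^2$ grows by a factor of at most $\exp(\vartheta/4)$ over any part of the block.

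Suppose all $K$ iterations are good, and write them as $x_{k+1}=x_k+R_k(e_k+v_k)$ for $0\le k<K$. We claim that
$$r_K^2\le\exp(-\vartheta)\,r_0^2. \tag{15}$$

Assume the contrary. Then $r_K\ge(1-\vartheta)r_k$ and $r_k\ge r_0/2$ for all $k$, and (12) gives $\sum_k\|v_k\|^2\le3\vartheta$. By Cauchy–Schwarz and (13), there is $\omega=\mathcal O(\varphi/\sqrt M)$ such that
$$\|e_k+v_k-e_K\|\le\omega\qquad(0\le k<K).$$
So the path is almost straight. Fix $k<K$, and put $T_k=\sum_{j=k}^{K-1}R_j$ and $Y=x_K-x_k$. Then $\|Y-T_ke_K\|\le\omega T_k$, which implies
$$\|Y\|\ge T_k/2,\qquad\langle e_K,Y\rangle\ge(1-\omega^2)\|Y\|.$$

Take $\hat w$ from (14) at iteration $k$, and let $h=\|\hat w-x_k\|$ and $f=\|F(\hat w)\|$. Monotonicity gives
$$-r_K\big((1-\omega^2)\|Y\|-h\big)\ \ge\ \langle F(x_K),x_K-\hat w\rangle\ \ge\ \langle F(\hat w),x_K-\hat w\rangle\ \ge\ -f(\|Y\|-h).$$
If $\|Y\|>2h$, this yields $(1-2\omega^2)r_K\le f\le(1-\nu)r_k$. That is impossible, because $2\omega^2+\vartheta=\mathcal O(\varphi^2/M)<\nu$. Hence $\|Y\|\le2h$, and so $T_k\le64R_k$.

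It follows that $T_{k+1}=T_k-R_k\le\frac{63}{64}T_k$ for every $k$. Since $T_{K-1}=R_{K-1}$,
$$2^{-2M-1}\frac{r_0}\alpha\le R_{K-1}\le\Big(\frac{63}{64}\Big)^{100M-1}\cdot\frac{64r_0}\alpha .$$
This is false for large $M$, because $(63/64)^{100}<1/4$. The contradiction proves (15).

**Proof of Theorem 5.5.** By Lemma 5.4, given the past, all iterations of a block are good with probability $1-\mathcal O(1/M)\ge1/2$. Therefore
$$\mathbb E[r_K^2\mid x_0]\le\tfrac12\big(\exp(-\vartheta)+\exp(\vartheta/4)\big)r_0^2\le(1-\vartheta/4)\,r_0^2 .$$
Iterating over $W$ blocks proves the theorem. $\square$

**Proof of Corollary 5.6.** It suffices to take $T=\mathcal O(M^{23}\Lambda)$. Each iteration makes $2M+1$ calls to LongStep, and each call takes $M+1$ censuses and runs $2M^2$ levels. Since $s\ge\varphi r$ and $R\le r/\alpha$, each level has $N\le3M^{30}L/\alpha$ updates. An update uses at most four gradients and makes one observation with probability $\mu/L$. A census uses $n$ of each. Summing these costs proves the corollary. $\square$

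## F Proof of Corollary 5.7

Adding $\frac\lambda2\|\theta-x\|^2$ to the loss increases $\mu$ and $L$ by $\lambda$ and leaves $L_0$ and $\epsilon$ unchanged. It replaces $F$ by $F_\lambda(\theta)=F(\theta)+\lambda(\theta-x)$.

**(a)** Take $x=\theta_0$ and $\lambda=\sqrt\delta/(2D)$. Since $F$ is monotone, the zero $\theta_\lambda$ of $F_\lambda$ lies within distance $D$ of $\theta_0$, and $\lambda\|\theta-\theta_\lambda\|\le\|F_\lambda(\theta)\|$. Thus
$$\|F(\theta)\|\le2\|F_\lambda(\theta)\|+\sqrt\delta/2 .$$
Apply Corollary 5.6 to $F_\lambda$ with accuracy $\delta/16$. The cost is $\widetilde{\mathcal O}(n+\mu/\lambda)$.

**(b)** Take $\lambda=\gamma+2\mu(\rho-1)_+$, so that $\mu+\lambda-L_0\epsilon\ge\lambda/2$. Let $L_F=L+L_0\epsilon$. By strong monotonicity, the zero $x^+$ of $F_\lambda$ satisfies
$$\|x^+-\theta^{\rm PS}\|\le\frac\lambda{\lambda+\gamma}\|x-\theta^{\rm PS}\|\le\Big(1-\frac\gamma{2\lambda}\Big)\|x-\theta^{\rm PS}\|.$$
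Starting from $x$, Corollary 5.6 uses $\widetilde{\mathcal O}(n+\mu/\lambda)$ observations to find $x'$ with $\mathbb E\|F_\lambda(x')\|^2\le(\gamma/4L_F)^2\|F(x)\|^2$. Then
$$\big(\mathbb E\|x'-x^+\|^2\big)^{1/2}\le\frac\gamma{4\lambda}\|x-\theta^{\rm PS}\|.$$
Replacing $x$ by $x'$ therefore contracts the root-mean-square distance to $\theta^{\rm PS}$ by the factor $1-\gamma/(4\lambda)$. So $\widetilde{\mathcal O}(\lambda/\gamma)$ repetitions suffice, at total cost $\widetilde{\mathcal O}(n\lambda/\gamma+\mu/\gamma)$. $\square$

## G Proof of Proposition 5.8

The minimizers exist because each objective is continuous and coercive. Put $s_k=4\beta(k+1)$ and $h_k=\|\theta_{k+1}-\theta_k\|$. Comparing $\theta_1$ with $\theta_0$ gives $h_0\le\Delta_0/(4\beta)$.

For $k\ge1$, optimality of $\theta_{k+1}$ and of $\theta_k$, with the triangle inequality, gives
$$\mathcal J(\theta_{k+1};\theta_k)+s_kh_k\le\mathcal J(\theta_k;\theta_k),\qquad\mathcal J(\theta_k;\theta_{k-1})\le\mathcal J(\theta_{k+1};\theta_{k-1})+s_{k-1}h_k .$$
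Sensitivity implies $|\mathcal J(\theta;\theta_k)-\mathcal J(\theta;\theta_{k-1})|\le\beta h_{k-1}$ for all $\theta$. Adding the two inequalities therefore gives $4\beta h_k\le2\beta h_{k-1}$. Hence $h_{K-1}\le2^{-K-1}\Delta_0/\beta$.

The penalty that defines $\theta_K$ is $s_{K-1}$-Lipschitz, so $\|\nabla\mathcal J(\theta_K;\theta_{K-1})\|\le4\beta K$. Inequality (1) does not use convexity, and it yields
$$\|F(\theta_K)\|\le4\beta K+L_0\epsilon h_{K-1}\le5\beta K.\qquad\square$$

## H Proof of Theorem 6.1

Here $F(\theta)=\theta-\frac1n\sum_iz_i(\theta)$. It suffices to prove each term of the bound separately.

**The term $n$.** Let one uniformly random unit respond with the constant $n\mathbf b$, where $\mathbf b$ is uniform among four orthonormal vectors. Let all other units respond with $0$. Then $F(\theta)=\theta-\mathbf b$, and a successful output identifies $\mathbf b$. With at most $n/16$ observations, the success probability is at most $1/16+1/4<1/2$. This also covers the cases below in which $K=0$.

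**A hidden chain.** Let $1\le K\le\rho/\gamma$ be an integer, and put $\lambda=\gamma K$ and $\tau=1/(8(K+1))$. Draw a uniformly random orthonormal system $u_1,\dots,u_{K+1}$. Let $\bar\theta$ be the projection of $\theta$ onto the ball of radius $2K$ about $0$, and define
$$a_j=\langle u_j,\bar\theta\rangle,\qquad U(\theta)=u_1+\sum_{j=1}^K(a_j-\tau)_+u_{j+1},\qquad F(\theta)=\gamma\theta+\lambda(\theta-U(\theta)).$$
The map $U$ is nonexpansive, so $F$ is $\gamma$-strongly monotone. Also $\|F(0)\|=\lambda$.

We claim that any output with $a_{K+1}\le\tau$ fails. If $\|\theta\|>2K$, then $\|F(\theta)\|\ge\gamma\|\theta\|-\lambda>\lambda$. Otherwise, put $f_j=\langle F(\theta),u_j\rangle/\lambda$. Then
$$(1+1/K)a_1=1+f_1,\qquad(1+1/K)a_{j+1}\ge a_j-\tau+f_{j+1}.$$
Since $(1+1/K)^{K+1}\le4$, we obtain
$$\tau\ge a_{K+1}\ge\tfrac14-K\tau-\sqrt{K+1}\,\|F(\theta)\|/\lambda .$$
Thus $\|F(\theta)\|^2\ge\lambda^2/(64(K+1))$, which proves the claim.

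**Three populations.** Each has the mean response
$$Z(\theta)=\theta-F(\theta)=(1-\gamma-\lambda)\theta+\lambda U(\theta).$$
Let $\pi_1,\dots,\pi_K$ be independent and uniform on $[n]$.

*Population I.* Take $K=\lfloor(1-\gamma)/\gamma\rfloor$ and $z_i=Z$ for all $i$. Since $\lambda\le1-\gamma$, the map $Z$ is $(1-\gamma)$-Lipschitz. The responses are continuous and $\rho$-sensitive.

*Population II.* Take the same $K$. Let $k(\theta)$ be the largest $j\le K$ with $a_j>\tau/2$, or $1$ if there is none. Put
$$z_i(\theta)=nZ(\theta)\,\mathbf 1\{i=\pi_{k(\theta)}\}.$$
The responses may be discontinuous. However, $\mathcal D(\theta)=(1-\frac1n)\delta_0+\frac1n\delta_{nZ(\theta)}$ is $(1-\gamma)$-sensitive.

*Population III.* For $j\le K$, put
$$h_j=\Big(a_j-\tau-2\max_{k>j}(a_k-\tau/2)_+\Big)_+,\qquad z_i=Z-\lambda\sum_jh_ju_{j+1}+n\lambda\sum_{j:\,\pi_j=i}h_ju_{j+1}.$$
These responses are continuous.

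To bound their sensitivity, note that if $j<k$ and both $h_j$ and $h_k$ are positive, then $a_j>2a_k>2\tau$. So at most $C_K=1+\log_2(2K/\tau)$ of the $h_j$ are positive at any point. Each $h_j$ is nonnegative and $3$-Lipschitz. Along a segment, its derivative vanishes almost everywhere on its zero set. Integrating gives
$$\sum_j|h_j(\theta)-h_j(\theta')|\le3C_K\|\theta-\theta'\|.$$
The sensitivity is therefore at most $1+2\lambda+6C_K\lambda\le1+8C_K\gamma K$. Choose the largest $K$ with $8C_KK\le X$, and $K=0$ if there is none. For $K\ge1$ the population is $\rho$-sensitive, and in all cases $K+1=\Omega(X/\log(2+X))$.

**Progress of an algorithm.** Consider a simulated oracle with a level $j$, initially $1$. At level $j\le K$, it has revealed $u_1,\dots,u_j$ and $\pi_1,\dots,\pi_{j-1}$. It answers a query $(i,\theta)$ by the formulas above, with $a_k$ replaced by $0$ for all $k>j$.

Call a query a *hit* if $i=\pi_j$. In Population I, every query counts as a hit. After a hit, the oracle reveals $u_{j+1}$ and $\pi_j$ and moves to level $j+1$. The simulation ends at level $K+1$.

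The answer to a query that is not a hit depends only on revealed quantities. In Population II, it is either zero or involves only $u_1,\dots,u_j$. In Population III, the simulated value of $h_j$ is $(a_j-\tau)_+$, so the terms in $u_{j+1}$ cancel.

Given the simulated history, each unrevealed $u_k$ is thus uniform on the unit sphere orthogonal to the revealed vectors. By Chebyshev's inequality, at any query or output,
$$\Pr(a_k>\tau/2)\le\frac{16K^2}{\tau^2(d-K)} .$$
We may assume $Q\le nK$. For large $d$, with probability at least $9/10$, none of these events occurs. In that case the simulated and true answers agree, and the algorithm fails unless it reaches level $K+1$.

In Population I, reaching that level takes $K$ observations. Together with the term $n$, this gives $\Omega(n+1/\gamma)$.

In Populations II and III, $\pi_j$ is still uniform when level $j$ begins. The probability that this level ends within $n/8$ queries is therefore at most $1/8$. By Markov's inequality, the probability that at least $K/2$ levels end so quickly is at most $1/4$. Otherwise, reaching level $K+1$ takes more than $nK/16$ observations.

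An algorithm with $Q\le nK/16$ thus succeeds with probability at most $1/4+1/10<1/2$. Population III gives the last term of (a), and Population II gives (b). $\square$
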